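# Global uniqueness of the centroid (Karcher mean) joint diagonaliser: The optimal ball in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric joint diagonaliser of several real symmetric $n\times n$ matrices is the centroid of their eigenvector frames, taken modulo signed permutations. It is known to be unique if the frames lie in an open geodesic ball of radius $\pi/8$, a condition which becomes severe as $n$ grows. This paper proves that it is enough for each frame to differ from a common frame by a rotation all of whose angles are less than $\pi/8$. The cost function is then strictly convex on this larger ball, and its minimum there is the only global minimum up to signed permutations. No larger connected, orthogonally invariant region guarantees uniqueness. The diagonaliser is also shown to be unique if all rotation angles between pairs of frames are at most $44.5^\circ$; this fails at $45^\circ$.

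*Keywords:* Joint eigenvectors; Karcher mean; Signed permutations; Spectral norm; Optimisation on manifolds

## 1. Introduction

Let $A_1,\dots,A_p\in\mathbb R^{n\times n}$ be symmetric, and let the columns of $X_i\in\mathcal{SO}_n$ be eigenvectors of $A_i$. Manton [1] defined a joint approximate diagonaliser of the $A_i$ to be a centroid [2] of the $X_i$, the distance being minimised over permutations and sign changes of the columns. Theorem 4 of [1] states that if the $X_i$ lie in an open geodesic ball of radius $\pi/8$, then the cost function is strictly convex on that ball and has one minimum there. The radius cannot be increased. However, geodesic distance accumulates the errors in all $n$ eigenvectors, and it was proposed in [1] that balls be defined by some other metric.

Afsari [3] later proved that, on a complete manifold with sectional curvature at most $\Delta>0$, data in a geodesic ball of radius less than $\frac12\min\{\mathrm{inj},\pi/\sqrt\Delta\}$ have a unique global centroid. In the present setting this makes the minimum in [1] global, for the same balls. Uniqueness conditions of this type for eigendecompositions appear in [4]. The spectral norm was used for centroids on compact groups in [5], and convexity of spectral balls and of the squared distance on them is established in [6,7]. Those results concern the group itself, where no permutations have to be chosen. For finite quotients of Euclidean space, a pairwise optimal choice of representatives is globally optimal [8, Theorem 3.9]. The proof uses the pairwise formula for the variance, which on a curved space is only an approximation [9].

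This paper replaces the geodesic ball by the spectral ball of the same radius, which constrains only the largest rotation angle. Theorem 10 proves convexity and global uniqueness for data in this ball. The ball is strictly larger for $n\ge4$, and reaches $\sqrt{\lfloor n/2\rfloor}$ times as far in geodesic distance. Theorem 11 shows it is the largest connected, orthogonally invariant region possible. Theorem 12 gives a pairwise condition which requires no centre to be found.

The difficulty lies in global uniqueness. A competing diagonaliser may use a different signed permutation for every $X_i$, and all such choices must be excluded without a loss that grows with $n$.

## 2. Geometric joint diagonalisers and spectral balls

Throughout, $n\ge2$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. Vectors may be complex, with norm $|\cdot|$ and inner product conjugate linear in its first argument. If $X^TY$ has eigenvalues $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_n}$ with $|\theta_l|\le\pi$, put

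$$d_{\mathcal{SO}_n}^2(X,Y)=\tfrac12\sum_l\theta_l^2,\qquad \angle(X,Y)=\max_l|\theta_l| .$$

Both $d_{\mathcal{SO}_n}$ and $\angle$ are bi-invariant distances. Moreover, $\angle(X,Y)\le\rho$ if and only if $\operatorname{Re}\langle Xv,Yv\rangle\ge\cos\rho$ for all unit $v$.

Let $\mathcal G_n$ be the group of signed permutation matrices with unit determinant, and define

$$d(X,Y)=\min_{Q\in\mathcal G_n}d_{\mathcal{SO}_n}(X,YQ),\qquad f(X)=\sum_{i=1}^pd^2(X,X_i). \tag{1}$$

A geometric joint diagonaliser is a global minimiser of $f$. Since $f(XQ)=f(X)$ for $Q\in\mathcal G_n$, it is called unique if the minimisers form a single coset $M\mathcal G_n$. Replacing $X_i$ by $X_iQ_i$ does not alter $f$, so the hypotheses below need only hold for one choice of representatives. Write $\tilde f(X)=\sum_id^2_{\mathcal{SO}_n}(X,X_i)$.

**Definition 1.** The spectral ball with centre $Y$ and radius $\rho$ is $B_\infty(Y;\rho)=\{X\in\mathcal{SO}_n\mid\angle(X,Y)<\rho\}$.

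Since $\angle\le d_{\mathcal{SO}_n}$, this contains the geodesic ball $B(Y;\rho)$ used in [1].

Two even functions on $(-\pi,\pi)$ are needed:

$$h(x)=\frac{x}{\sin x}=\int_0^\infty\frac{du}{1+2u\cos x+u^2},\qquad c(x)=x\cot x .$$

The function $h$ increases with $|x|$, is log-convex, and is a convex function of $\cos x$. By its Taylor series, $c$ is concave and $(1-c(x))/x^2$ increases with $|x|$ from the value $1/3$.

If $Z=e^S$ with $S$ skew-symmetric and $\|S\|_2<\pi$, set

$$\Theta=-\mathrm iS,\qquad H=h(\Theta),\qquad C=c(\Theta),\qquad T=HZ=C+S. \tag{2}$$

The matrices $H$ and $C$ are real and symmetric, and they commute with $Z$.

## 3. Theoretical results

The cost function is first bounded below by a linear function. The bound is then converted into a sum over pairs of data points, and this sum is estimated one permutation cycle at a time. Only one kind of cycle can contribute negatively, and Section 3.3 shows that its contribution is always compensated.

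### 3.1. The fundamental domain and convexity

**Lemma 2.** *With the notation (2), every $W\in\mathcal{SO}_n$ satisfies*

$$d^2_{\mathcal{SO}_n}(W,Z)\ge d^2_{\mathcal{SO}_n}(I,Z)+\operatorname{tr}\{T^T(I-W)\}.$$

**Proof.** The function $g(u)=\frac12\arccos^2u$ has $g'(\cos x)=-h(x)$, hence is convex. Let $F$ and $F_0$ be the symmetric parts of $Z^TW$ and $Z^T$. The two squared distances are $\operatorname{tr}g(F)$ and $\operatorname{tr}g(F_0)$, and $g'(F_0)=-H$. Apply Klein's inequality for convex $g$, namely $\operatorname{tr}g(F)\ge\operatorname{tr}g(F_0)+\operatorname{tr}\{g'(F_0)(F-F_0)\}$. □

Put $W=e^{tB}$ with $B$ skew-symmetric. Both sides of Lemma 2 are smooth near $t=0$ and agree there. Therefore, at $t=0$,

$$\frac{d}{dt}d^2_{\mathcal{SO}_n}(e^{tB},Z)=-\operatorname{tr}\{S^TB\},\qquad \frac{d^2}{dt^2}d^2_{\mathcal{SO}_n}(e^{tB},Z)\ge\operatorname{tr}\{CB^TB\}. \tag{3}$$

A signed permutation matrix $Q$ splits the coordinates into cycles. A cycle is *trivial* if it is a single coordinate $b$ with $Qe_b=e_b$. It is a *quarter turn* if it has length two and $Q^2=-I$ on its plane. Every other cycle is *ordinary*.

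For a real matrix $K$, the *contribution* of a cycle to $\operatorname{tr}\{K(I-Q)\}$ is the sum of the diagonal entries of $K(I-Q)$ over that cycle. Trivial cycles contribute zero. If $v$ is a unit vector in the plane of a quarter turn and $Qv=-\mathrm iv$, the quarter turn contributes

$$2\sqrt2\operatorname{Re}\big(e^{\mathrm i\pi/4}\langle v,Kv\rangle\big)=2\big(\operatorname{Re}\langle v,Kv\rangle-\operatorname{Im}\langle v,Kv\rangle\big). \tag{4}$$

**Lemma 3.** *Let $0<x_0\le x_1$ and $\epsilon\ge0$. Assume that for every unit $v$, the number $x+\mathrm iy=\langle v,Kv\rangle$ satisfies $x\ge x_0$ and $|y|\le\min\{x,x_1\}+\epsilon$. Then an ordinary cycle of length $m$ contributes at least $m\lambda$, where*

$$\lambda=x_0-\frac{x_0+\epsilon}{\sqrt2}-\frac{x_1-x_0}{4}.$$

**Proof.** Evaluate the contribution in an orthonormal eigenbasis of $Q$ on the cycle. If $m\le2$, the eigenvalues are real and one of them is $-1$, giving at least $2x_0$.

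Let $m\ge3$. With $\chi=\min\{x,x_1\}$, an eigenvalue $e^{\mathrm i\theta}$ gives at least

$$\chi(1-\cos\theta-|\sin\theta|)-\epsilon|\sin\theta|\ \ge\ x_0(1-\cos\theta)-(x_0+\epsilon)|\sin\theta|-\tfrac14(x_1-x_0)(1+\cos\theta),$$

because $3\cos\theta+4|\sin\theta|\le5$. On the cycle, $Q$ and $Q^2$ have zero trace. Hence $\sum\cos\theta=0$ and $\sum\sin^2\theta=m/2$, so that $\sum|\sin\theta|\le m/\sqrt2$. Summing completes the proof. □

As in [1], let $\mathcal F$ be the set of points strictly closer to $I$, in the distance $d_{\mathcal{SO}_n}$, than to any other element of $\mathcal G_n$. Let $R(\theta)$ be the $2\times2$ rotation through $\theta$.

**Lemma 4.** *The inclusion $B_\infty(I;\rho)\subset\mathcal F$ holds exactly when $\rho\le\pi/4$.*

**Proof.** Let $Z=e^S$ with $\|S\|_2<\pi/4$, so that $C\succeq(\pi/4)I$. Lemma 3 applies to $K=T^T$ with $x_0=x_1=\pi/4$ and $\epsilon=0$, and (4) is positive. Thus $\operatorname{tr}\{T^T(I-Q)\}>0$ for $Q\in\mathcal G_n-\{I\}$, and $Z\in\mathcal F$ by Lemma 2. Conversely, $R(\pi/4)\oplus I$ is equidistant from $I$ and $R(\pi/2)\oplus I$. □

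The first part of the next lemma is known [6,7]; a short proof is included.

**Lemma 5.** *Closed spectral balls of radius at most $\pi/4$ are geodesically convex. Let $\mathcal B$ be a finite intersection of such balls, and $\mathcal B^\circ$ the intersection of the corresponding open balls. Assume all $X_i\in\mathcal B^\circ$, and $\angle(X,X_i)\le\pi/4$ for all $X\in\mathcal B$. Then some $M\in\mathcal B^\circ$ satisfies $\sum_i\log(M^TX_i)=0$.*

**Proof.** Let $X$ and $X'$ lie in the closed ball with centre $Y$ and radius $\rho$, and let $W$ be their midpoint. Then $X+X'=2W\Gamma$ with $0\prec\Gamma\preceq I$. If $v$ is a unit eigenvector of $Y^TW$ with eigenvalue $e^{\mathrm i\theta}$, then

$$\cos\theta\,\langle v,\Gamma v\rangle=\tfrac12\operatorname{Re}\langle Yv,(X+X')v\rangle\ge\cos\rho .$$

Thus $W$ is in the ball. Convexity follows by repeated bisection.

Let $M$ minimise $\tilde f$ on $\mathcal B$. Put $S_i=\log(M^TX_i)$, and let $\bar S$ be their mean. Suppose $M$ is on the boundary of one of the balls, with centre $Y$ and radius $\rho$. Put $F=Y^TM$, and let $v$ be any real unit eigenvector of $(F+F^T)/2$ for its least eigenvalue $\cos\rho$.

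For small $\epsilon>0$ and $B=S_i-\epsilon(F^T-F)$, convexity keeps $Me^{tB}$ in the ball for $0\le t\le1$. Hence $v^TFBv\ge0$, that is,

$$v^TFS_iv\ge\epsilon(1-\cos2\rho)>0 .$$

So $v^TF\bar Sv>0$ for all such $v$. In particular $\bar S\ne0$, and by first order perturbation of the least eigenvalue, $Me^{t\bar S}$ is inside this ball for small $t>0$.

Whether or not $M$ is on a boundary, it follows that $Me^{t\bar S}\in\mathcal B$ for small $t\ge0$. By (3), the derivative of $\tilde f$ along this curve is $-p\|\bar S\|^2$. Minimality forces $\bar S=0$, so $M$ is on no boundary. □

### 3.2. Reduction to pairs

Let $\mathbb E$ denote the average over indices ranging independently over $1,\dots,p$. In this subsection and the next, it is assumed that

$$X_i=e^{S_i},\qquad\|S_i\|_2<\pi/4,\qquad\mathbb ES_i=0. \tag{5}$$

Define $\Theta_i,H_i,C_i,T_i$ by (2), and put $P=\mathbb ET_i=\mathbb EC_i$. This matrix is symmetric, with $(\pi/4)I\preceq P\preceq I$.

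Given $Q_1,\dots,Q_p\in\mathcal G_n$ and an orthonormal $V$, set $V_t=e^{-tP}V$ and

$$Q_{ij}=Q_jQ_i^T,\qquad K_{ij}=2\int_0^\infty V_t^TT_i^TT_jV_t\,dt,\qquad\Sigma=\mathbb E\operatorname{tr}\{K_{ij}(I-Q_{ij})\}. \tag{6}$$

For every unit $v$,

$$1\le2\int_0^\infty|V_tv|^2dt\le1/\lambda_{\min}(P). \tag{7}$$

The next lemma takes the place of the Euclidean variance formula. Its proof is modelled on the integral solution of the Lyapunov equation and on the Heinz inequality [10].

**Lemma 6.** *Let $X\in\mathcal{SO}_n$. Let $\Sigma$ be formed from $(X_i,Q_i)$ with $V=I$, and $\Sigma'$ from $(X_i^T,Q_i^T)$ with $V=X$. Then*

$$\mathbb E\,d^2_{\mathcal{SO}_n}(X,X_iQ_i)-\mathbb E\,d^2_{\mathcal{SO}_n}(I,X_i)\ge\tfrac14(\Sigma+\Sigma').$$

*If all the $Q_i$ equal $Q$, the left side is positive unless $X=Q$.*

**Proof.** By Lemma 2, the left side is at least $\operatorname{tr}P-\langle X,\mathbb ET_iQ_i\rangle$, in the trace inner product. If all $Q_i=Q$, this equals $\frac12\|P^{1/2}(I-XQ^T)\|^2$. In general it equals $g(0)/2$, where $U=e^{-tP}$, $W=e^{-tP}X$ and

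$$g(t)=\langle U,PU\rangle+\langle W,PW\rangle-2\langle W,\mathbb ET_iUQ_i\rangle .$$

Differentiation gives

$$\begin{aligned}-g'&=2\|PU\|^2+2\|PW\|^2-2\langle PW,\mathbb ET_iUQ_i\rangle-2\langle\mathbb ET_i^TWQ_i^T,PU\rangle\\&\ge\big(\|PU\|^2-\|\mathbb ET_iUQ_i\|^2\big)+\big(\|PW\|^2-\|\mathbb ET_i^TWQ_i^T\|^2\big).\end{aligned}$$

The first bracket is $\mathbb E\operatorname{tr}\{U^TT_i^TT_jU(I-Q_{ij})\}$, whose integral over $t\ge0$ is $\Sigma/2$. Transposing the $X_i$ preserves (5) and $P$, and transposes the $T_i$. The second bracket therefore integrates to $\Sigma'/2$. Finally, $g(t)\to0$. □

Put $r=\pi/8$, $h_0=1.0554$ and $\epsilon_0=0.0554$. Since $1\le h\le1.1108$ on $[-\pi/4,\pi/4]$,

$$\|H_i-h_0I\|_2=\|T_i-h_0X_i\|_2\le\epsilon_0,\qquad\lambda_{\min}(P)\ge h_0\min_{|v|=1}|\mathbb EX_iv|-\epsilon_0. \tag{8}$$

Write $q_{ij}(v)=\operatorname{Re}\big(e^{\mathrm i\pi/4}\langle T_iv,T_jv\rangle\big)$. Let $\omega(x,y)=-\operatorname{Im}\langle x,y\rangle$, an antisymmetric real bilinear form.

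**Lemma 7.** *Assume $\angle(X_i,X_j)\le\pi/4-\iota$ with $\iota\ge0$, and put $\delta=\sin\iota+\cos\iota-1$. For unit $v$, the number $z=\langle T_iv,T_jv\rangle$ satisfies*

$$\operatorname{Re}z\ge0.667,\qquad|\operatorname{Im}z|\le0.908,\qquad|\operatorname{Im}z|\le\operatorname{Re}z+\sqrt2\,(3\epsilon_0^2-h_0^2\delta).$$

**Proof.** By (8), $z$ is within $2h_0\epsilon_0+\epsilon_0^2<0.1201$ of $h_0^2\langle X_iv,X_jv\rangle$. The real part of the latter is at least $h_0^2/\sqrt2=0.7876\ldots$, and its imaginary part has modulus at most this number. This gives the first two bounds.

For scalars $h_1,h_2>0$, define

$$\zeta_i=e^{\mathrm ir}X_iv,\quad\zeta_j=e^{-\mathrm ir}X_jv,\quad\xi_i=(H_i/h_1-I)\zeta_i,\quad\xi_j=(H_j/h_2-I)\zeta_j .$$

Then $q_{ij}=h_1h_2\,\omega(\zeta_i+\xi_i,\zeta_j+\xi_j)$. Since $H_i$ and $H_j$ are Hermitian, $\omega(\xi_i,\zeta_i)=\omega(\xi_j,\zeta_j)=0$. Thus

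$$\frac{q_{ij}}{h_1h_2}\ge\omega(\zeta_i,\zeta_j)-(|\xi_i|+|\xi_j|)\,|\zeta_i-\zeta_j|-|\xi_i||\xi_j|. \tag{9}$$

By the spectral theorem, $\langle\zeta_i,\zeta_j\rangle$ is an average of numbers $e^{-\mathrm i\psi}$ with $\iota\le\psi\le\pi/2-\iota$. For these, $\sin\psi\ge1-\cos\psi+\delta$. Hence

$$\omega(\zeta_i,\zeta_j)\ge\tfrac12|\zeta_i-\zeta_j|^2+\delta. \tag{10}$$

Take $h_1=h_2=h_0$, so that $|\xi_i|,|\xi_j|\le\epsilon_0/h_0$. Minimising over $|\zeta_i-\zeta_j|$ gives $q_{ij}\ge h_0^2\delta-3\epsilon_0^2$. The same bound holds for $q_{ji}$, and $\sqrt2q_{ij}$ and $\sqrt2q_{ji}$ are $\operatorname{Re}z\mp\operatorname{Im}z$. □

### 3.3. Quarter turns

When $\iota=0$, Lemma 7 allows a quarter turn to contribute negatively. The next lemma shows that, on average over two groups of indices, the loss is at most proportional to the fraction of indices in neither group. This is where the condition $\mathbb ES_i=0$ is used a second time.

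**Lemma 8.** *Assume all $X_i\in B_\infty(Y;r)$. Let $I_1,I_2$ be disjoint non-empty sets of indices, and let $w$ be the fraction of indices in neither. For $v\ne0$, $i\in I_1$ and $j\in I_2$, put*

$$\nu_i=(e^{\mathrm ir}X_i-Y)v,\qquad\nu_j=(e^{-\mathrm ir}X_j-Y)v .$$

*If $\mathbb E_{12}$ is the average over $i\in I_1$ and $j\in I_2$, then*

$$2\sqrt2\,\mathbb E_{12}\,q_{ij}(v)>w\Big(\tfrac32\,\mathbb E_{12}\big(|\nu_i|^2+|\nu_j|^2\big)-0.1485|v|^2\Big).$$

**Proof.** Take $|v|=1$, put $u=Yv$, and keep the notation of the previous proof. For $m=1,2$, let $w_m$ be the fraction of indices in $I_m$, let $\mathbb E_m$ be the average over $I_m$, and put $N_m=\mathbb E_m\nu$. Define

$$D^2=\mathbb E_1|\nu-N_1|^2+\mathbb E_2|\nu-N_2|^2,\qquad s^2=\mathbb E_{12}\,\omega(\zeta_i,\zeta_j),\quad s\ge0 .$$

By (9) and (10),

$$\mathbb E_{12}q_{ij}\ge h_1h_2\Phi,\qquad\Phi=s^2-\sqrt2\,\varepsilon s-\tfrac14\varepsilon^2,\qquad\varepsilon=(\mathbb E_1|\xi|^2)^{1/2}+(\mathbb E_2|\xi|^2)^{1/2}. \tag{11}$$

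*Step 1: lower bounds for $s$.* The eigenvalues of $e^{\mathrm ir}Y^TX_i$ are $e^{\mathrm i\psi}$ with $0<\psi<2r$. For these, $\sin\psi\ge\cot r\,(1-\cos\psi)$. Hence

$$\omega(\nu_i,u)\ge\kappa|\nu_i|^2>0,\qquad\kappa=\tfrac12\cot r=\tfrac12(1+\sqrt2).$$

Likewise $\omega(u,\nu_j)\ge\kappa|\nu_j|^2$. Expanding $\omega(u+\nu_i,u+\nu_j)$ gives

$$s^2\ge\tfrac1{\sqrt2}\mathbb E_{12}\big(|\nu_i|^2+|\nu_j|^2\big)>0,\qquad s^2\ge\kappa D^2+F, \tag{12}$$

where $F=\kappa(|N_1|^2+|N_2|^2)+\omega(N_1,N_2)$. Completing the square shows $F\ge(\kappa-\frac1{4\kappa})|N_1|^2=|N_1|^2$. Also, $F$ is unchanged by a real rotation of the pair $(N_1,N_2)$. Therefore

$$|\lambda_1N_1+\lambda_2N_2|^2\le(\lambda_1^2+\lambda_2^2)F\qquad(\lambda_1,\lambda_2\in\mathbb R). \tag{13}$$

*Step 2: use of the centroid condition.* Put $\phi=(w_1-w_2)r$. Let $\alpha_l$ be $\phi-r$ on $I_1$, $\phi+r$ on $I_2$, and $\phi$ elsewhere. Then $\mathbb E\alpha_l=0$, $\mathbb E\alpha_l^2\le r^2$ and $|\alpha_l|\le2r$. Define

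$$\Lambda_l=\Theta_l-\alpha_lI,\qquad y_l=(e^{\mathrm i\Lambda_l}-I)v,\qquad\tau_l=c(\Lambda_l/2)-\mathrm i\Lambda_l/2 .$$

Since $\tau_ly_l=\mathrm i\Lambda_lv$, it follows from (5) that $\mathbb E\tau_ly_l=0$.

On $I_1\cup I_2$, $y_l=e^{-\mathrm i\phi}(u+\nu_l)-v$. Let $\tilde y_l=y_l$ there, and $\tilde y_l=e^{-\mathrm i\phi}u-v$ elsewhere. Put $\mu=\mathbb E\tilde y_l$ and $\mathcal V=\mathbb E|\tilde y_l-\mu|^2$. Then

$$(\mathbb E\tau_l)\mu=-\mathbb E(\tau_l-I)(\tilde y_l-\mu)-\mathbb E\tau_l(y_l-\tilde y_l). \tag{14}$$

Suppose $\mu\ne0$, and put $\hat\mu=\mu/|\mu|$ and $\gamma=\mathbb E\langle\hat\mu,c(\Lambda_l/2)\hat\mu\rangle$. Three estimates are needed.

First, $|\mathbb EX_ix|\ge\cos r$ for unit $x$, so (8) gives $P\succeq0.919I$. Moreover,

$$\mathbb Ec(\alpha_l)\ge1-\tfrac14(1-\pi/4)>0.9463 .$$

Concavity gives $c(\Lambda_l/2)\succeq\frac12(C_l+c(\alpha_l)I)$, whence $\gamma\ge0.9326$.

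Secondly, $x^2+(1-c(x))^2\le3.215(1-c(x))$ for $|x|\le\pi/4$. Thus

$$\mathbb E|(\tau_l^*-I)\hat\mu|^2\le3.215(1-\gamma)\le\gamma^2/4 .$$

Thirdly, outside $I_1\cup I_2$ one has $\|\tau_l\|_2\le h(3r/2)$ and $|y_l-\tilde y_l|\le2\sin(r/2)$. The product of these bounds is less than $0.4137$.

Taking the real inner product of (14) with $\hat\mu$ now gives

$$|\mu|\le\tfrac12\sqrt{\mathcal V}+0.444w, \tag{15}$$

which also holds if $\mu=0$.

*Step 3: upper bounds for $\varepsilon$.* Put $\beta=w_1(1-w_1)+w_2(1-w_2)\le\frac12$. By (13),

$$\mathcal V\le D^2+w_1w_2|N_1-N_2|^2+ww_1|N_1|^2+ww_2|N_2|^2\le D^2+\beta F .$$

Let $\sigma^2=\mathbb E_1|y|^2+\mathbb E_2|y|^2$. The parallelogram law gives

$$\sigma^2=D^2+\tfrac12|N_1-N_2|^2+2\big|\mu+e^{-\mathrm i\phi}\big((\tfrac12-w_1)N_1+(\tfrac12-w_2)N_2\big)\big|^2 .$$

By (13) and (15), $\sigma^2\le D^2+F+2(G+0.444w)^2$, where

$$G=\tfrac12\sqrt{D^2+\beta F}+\sqrt{(\tfrac12-\beta)F}.$$

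The Cauchy–Schwarz inequality gives $G^2\le(\frac38+1)(\frac23D^2+\frac12F)$. Hence, by (12),

$$D^2+F+2G^2\le\tfrac{17}6D^2+\tfrac{19}8F\le\tfrac{19}8s^2,\qquad\sigma\le\sqrt{19/8}\,s+0.628w .$$

For $|x|,|\alpha|\le\pi/4$, convexity of $h$ as a function of the cosine gives

$$|h(x)-h(\alpha)|\le(2-\tfrac\pi2)|\cos x-\cos\alpha|\le(2-\tfrac\pi2)\sin\big(r+\tfrac{|\alpha|}2\big)\,|e^{\mathrm i(x-\alpha)}-1| .$$

Choose $h_1=h(\phi-r)$ and $h_2=h(\phi+r)$. Both are at least one, and $h_1h_2\le h(2r)$ by log-convexity. Since

$$\sin^2\tfrac{3r-\phi}2+\sin^2\tfrac{3r+\phi}2=1-\cos3r\cos\phi\le1-\tfrac{\sqrt2}4,$$

this choice yields $\varepsilon\le0.3451\sigma\le0.532s+0.217w$. The alternative choice $h_1=h_2=h_0$ yields $\varepsilon\le0.105$. Taking whichever has the smaller $\varepsilon$,

$$\varepsilon\le\min\{0.105,\ 0.532s+0.217w\},\qquad1\le h_1h_2\le1.114. \tag{16}$$

*Step 4: a scalar inequality.* By (11) and (12), it suffices to prove

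$$h_1h_2\Phi>\tfrac34w(s^2-0.07). \tag{17}$$

If $s^2\ge0.07$, this follows from

$$\Phi-\tfrac34(s^2-0.07)\ge\tfrac14s^2-0.1485s+0.0497>0 .$$

If $s^2<0.07$ and $\Phi>0$, it is immediate.

Otherwise $\Phi\le0$, so $s=t\varepsilon$ with $0<t\le1.574$. By (16), $s^2\le0.07t/4$ and $w\ge\varepsilon(1-0.532t)/0.217$. Consequently,

$$\tfrac34w(0.07-s^2)\ge0.2419\,\varepsilon(1-0.532t)(1-t/4),\qquad-h_1h_2\Phi\le0.117\,\varepsilon\big(\tfrac14+\sqrt2t-t^2\big).$$

Now $0.117/0.2419<0.484$, and

$$(1-0.532t)(1-t/4)-0.484\big(\tfrac14+\sqrt2t-t^2\big)\ge0.617t^2-1.467t+0.879 .$$

The last quadratic has negative discriminant, which proves (17). □

**Lemma 9.** *Assume all $X_i\in B_\infty(Y;r)$. If the $Q_i$ are not all equal, then $\Sigma>0$ for every orthonormal $V$.*

**Proof.** Put $\eta=0.054$, and recall that $P\succeq0.919I$. By (7) and Lemma 7 with $\iota=0$, Lemma 3 applies to each $K_{ij}$ with $x_0=0.667$, $x_1=0.974$ and $\epsilon=0.0142$. An ordinary cycle of $Q_{ij}$ thus contributes more than $2\eta$ per coordinate.

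For a coordinate $b$ in a quarter turn of $Q_{ij}$, define

$$\Delta_{ij}(b)=2\int_0^\infty\big|X_iV_te_b-YV_t(\cos r\,I+\sin r\,Q_{ij})e_b\big|^2dt .$$

Suppose $b$ is also in a quarter turn of $Q_{ik}$, and $Q_{ij}e_b\ne Q_{ik}e_b$. Then $|Q_{ij}e_b-Q_{ik}e_b|^2\ge2$. The parallelogram law and (7) give

$$\Delta_{ij}(b)+\Delta_{ik}(b)\ge\sin^2r>\tfrac83\eta. \tag{18}$$

Fix a coordinate plane $\Pi$. Call two indices $i,k$ equivalent if $Q_i^T$ and $Q_k^T$ agree on $\Pi$, that is, if $Q_{ik}$ is the identity there. Note that $Q_{ik}=Q_{jk}Q_{ij}$. If $Q_{ij}$ is a quarter turn on $\Pi$, the same quarter turn therefore occurs for all pairs from the classes $I_1\ni i$ and $I_2\ni j$. Say that $k$ is *outside* this quarter turn if $k\notin I_1\cup I_2$.

Let $v\in\Pi\otimes\mathbb C$ be a unit vector with $Q_{ij}v=-\mathrm iv$. Then

$$e^{-\mathrm ir}v=(\cos r\,I+\sin r\,Q_{ij})v,\qquad e^{\mathrm ir}v=(\cos r\,I+\sin r\,Q_{ji})v .$$

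Apply Lemma 8 to $V_tv$ and integrate, using (4), (7) and $0.1485/0.919<3\eta$. The average contribution of the quarter turn over $I_1\times I_2$ is found to exceed the average, over $I_1\times I_2$ and all $k$, of

$$\mathbf 1\{k\text{ outside}\}\Big(\tfrac34\sum_{e_b\in\Pi}\big(\Delta_{ij}(b)+\Delta_{ji}(b)\big)-3\eta\Big). \tag{19}$$

Let $b,b'$ be the coordinates of $\Pi$. If $k$ is outside, at most one of the four equations

$$Q_{ik}e_b=e_b,\qquad Q_{ik}e_{b'}=e_{b'},\qquad Q_{jk}e_b=e_b,\qquad Q_{jk}e_{b'}=e_{b'}$$

can hold. Indeed, the first two would put $k$ in $I_1$, and the last two would put it in $I_2$. If $Q_{jk}e_b=e_b$, then $Q_{ik}e_{b'}=\pm e_b$, which rules out both of the first two. The fourth equation does so in the same way.

Match these equations with the four terms $\Delta_{ij}(b),\Delta_{ij}(b'),\Delta_{ji}(b),\Delta_{ji}(b')$. The bracket in (19) is then at least the sum of $\frac34\Delta-\eta$ over the equations which fail.

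Define two sets of quadruples $(i,j,k,b)$. In $\mathcal O$, the coordinate $b$ lies in an ordinary cycle of $Q_{ik}$. In $\mathcal I$, it lies in a quarter turn of $Q_{ij}$, the index $k$ is outside that quarter turn, and $Q_{ik}e_b\ne e_b$. Adding all contributions and relabelling indices gives

$$\Sigma>2\,\mathbb E\sum_b\Big(\eta\,\mathbf 1_{\mathcal O}+\big(\tfrac34\Delta_{ij}(b)-\eta\big)\mathbf 1_{\mathcal I}\Big).$$

The inequality is strict because some $Q_{ij}$ has a non-trivial cycle.

Every term in $\mathcal O$ is non-negative. A quarter turn is determined by the image of one of its coordinate vectors. Hence $\mathcal I-\mathcal O$ consists precisely of the quadruples for which $b$ lies in quarter turns of both $Q_{ij}$ and $Q_{ik}$, with $Q_{ij}e_b\ne Q_{ik}e_b$. This set is symmetric in $j$ and $k$, so its terms have a non-negative sum by (18). □

### 3.4. Uniqueness

**Theorem 10.** *Let $n\ge2$, and assume $X_1,\dots,X_p\in B_\infty(Y;\pi/8)$ for some $Y\in\mathcal{SO}_n$. This ball is geodesically convex, $f$ is smooth on it, and the second derivative of $f$ along any unit speed geodesic in it is at least $p\pi/2$. The ball contains exactly one critical point $M$ of $f$, and the set of global minimisers of $f$ on $\mathcal{SO}_n$ is $M\mathcal G_n$.*

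**Proof.** For $X$ in the ball, $\angle(X,X_i)<\pi/4$. By Lemma 4, $f=\tilde f$ there. The bound on the second derivative follows from (3), since $C\succeq(\pi/4)I$ and unit speed means $\|B\|^2=2$. Lemma 5 gives convexity of the ball and a critical point $M$, which is unique by strict convexity.

After left multiplication by $M^T$, assume $M=I$, so that (5) holds. For any $X$, choose $Q_i$ attaining the minima in (1). If the $Q_i$ are not all equal, Lemma 9 gives $\Sigma>0$. It also gives $\Sigma'>0$, because $X_i^T\in B_\infty(Y^T;\pi/8)$. Thus $f(X)>f(I)$ by Lemma 6. If the $Q_i$ all equal $Q$, the same lemma gives $f(X)>f(I)$ unless $X=Q$. □

**Theorem 11.** *Let $\mathcal U\subset\mathcal{SO}_n$ be connected, contain $I$, and be invariant under conjugation by all orthonormal matrices. If $\mathcal U\not\subset B_\infty(I;\pi/8)$, there are $X_1,X_2\in\mathcal U$ with $\angle(X_1,X_2)=\pi/4$ whose geometric joint diagonaliser is not unique.*

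**Proof.** By connectedness, $\mathcal U$ contains a point with largest angle exactly $\pi/8$. By invariance, it contains $X_1=R(\pi/8)\oplus W$ and $X_2=R(-\pi/8)\oplus W$ for some $W$.

Lemma 4 and continuity give $d(X_1,X_2)=\pi/4$. The triangle inequality then gives $f\ge2(\pi/8)^2$. As in the example of [1], this value is attained at both $R(0)\oplus W$ and $R(\pi/4)\oplus W$. These lie in different cosets. □

In particular, take any orthogonally invariant norm on skew-symmetric matrices and exponentiate a ball about zero. If uniqueness holds for all data in the resulting set, then that set lies inside $B_\infty(I;\pi/8)$.

**Theorem 12.** *Let $n\ge2$, and assume $\angle(X_i,X_j)\le44.5^\circ$ for all $i,j$. Then there is an $M$ with $\angle(M,X_i)<\pi/4$ for all $i$ and $\sum_i\log(M^TX_i)=0$. The set of global minimisers of $f$ is $M\mathcal G_n$.*

**Proof.** Lemma 5, applied to the balls of radius $\pi/4$ about the $X_i$, supplies $M$. Assume $M=I$. For unit $v$, $|\mathbb EX_iv|^2\ge1/\sqrt2$, so $P\succeq0.83I$ by (8).

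With $\iota=0.5^\circ$, one has $h_0^2\delta>0.0096>3\epsilon_0^2$. By Lemma 7, every quarter turn contributes positively to $\Sigma$. So does every ordinary cycle, by Lemma 3 with $x_0=0.667$, $x_1=1.1$ and $\epsilon=0$. The same holds for $\Sigma'$. Lemma 6 concludes the proof as for Theorem 10. □

## 4. The algorithm, an example, and a discussion

The algorithm in [1] aligns the frames by searching through $\mathcal G_n$, which has $n!2^{n-1}$ elements. Under the hypothesis of Theorem 10 or 12, this search can be omitted. For correctly aligned frames, each diagonal entry of $X_1^TX_i$ exceeds $1/\sqrt2$, and every other entry has modulus less than $1/\sqrt2$. Given arbitrary representatives, the alignment is therefore read off from the position and sign of the largest entry, in modulus, of each column of $X_1^TX_i$.

It remains to solve $\sum_i\log(M^TX_i)=0$, for instance by the iteration in [11]. No claim is made here about the convergence of that iteration. However, the proofs above show that, under either hypothesis, any solution with $\angle(M,X_i)<\pi/4$ for all $i$ is a global minimiser. The output can therefore be certified.

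As an example, consider the second noise model of [1]. There $X_i=Ue^{S_i}$ with $S_i=(\sigma^2/2)(E_i-E_i^T)$, and the entries of $E_i$ are independent standard Gaussians. For fixed $p$ and large $n$, standard estimates give

$$\|S_i\|/\sqrt2\sim\sigma^2n/2,\qquad\|S_i\|_2\sim\sigma^2\sqrt{2n}.$$

With centre $U$, the geodesic condition asymptotically allows $\sigma^2$ up to $\pi/(4n)$. Theorem 10 allows $\sigma^2$ up to $\pi/(8\sqrt{2n})$.

Theorem 11 shows that Theorem 12 fails at $45^\circ$. Whether uniqueness holds whenever all pairwise angles are strictly less than $45^\circ$ is not settled here. The proof of Lemma 9 does not cover this case, since (18) relies on a common centre. Regions which are not orthogonally invariant, and the complex-valued problem, have not been considered.

## 5. Conclusion

For real symmetric matrices, uniqueness of the geometric joint diagonaliser is guaranteed by a bound on the largest rotation angle alone. If suitable representatives of the eigenvector frames lie in an open spectral ball of radius $\pi/8$, the cost function is strictly convex on that ball and its minimum there is the unique global minimum, up to signed permutations. This holds for every $n\ge2$, and no larger connected, orthogonally invariant region has the same property.
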